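# The Price of Determinism for SVMs Combined with Rational Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much margin a support vector machine loses when its weight vector is stored as a deterministic weighted automaton. We consider samples of margin $\gamma$ whose normalized feature vectors are given by acyclic deterministic automata with $N$ states. We count states up to factors polynomial in the feature length, the alphabet size and the logarithm of the sample size, and in the lower bounds we take $1/\gamma^2\ge4$ to be an even integer. Every margin below $\gamma^2$ can be obtained with $N$ states, while every margin above $\gamma^2$ requires $N^2$ states in the worst case. More generally, for non-integer $c^2$ and small $\gamma$, margin $c\gamma^2$ costs exactly $N^{\lceil c^2\rceil}$ states. For $\epsilon\le1/2$, margin $(1-\epsilon)\gamma$ costs $N^{\Theta(1/(\epsilon\gamma^2))}$ states. We give related bounds for automata of bounded width and for unambiguous automata. For gappy $n$-gram kernels of growing order over a growing alphabet, keeping any constant fraction of the margin can require exponentially many deterministic states.

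## 1. Introduction

Rational kernels [5] describe the features of a sequence, or of a lattice of sequences, by a weighted automaton. Allauzen, Cortes and Mohri [1] used this description to train support vector machines (SVMs) with automata operations alone. Their coordinate descent algorithm keeps the weight vector as an automaton $\mathbf W$. It computes a gradient coordinate by composing $\mathbf W$ with the feature automaton of a training point, and updates $\mathbf W$ by adding a multiple of that automaton.

The cost of this method depends on the representation of $\mathbf W$. A plain union of the feature automata makes composition slow, and a trie may be very large. The authors of [1] therefore proposed the minimal deterministic automaton, and left open the cost of updating it, in particular with a set of strings given by a deterministic automaton. Exact sums of deterministic weighted automata are now known to blow up, from work on edge-valued decision diagrams [8, 18]. But a learning algorithm does not need an exact sum. Any weight vector with a large margin will do, including one far from the span of the training points.

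This paper gives the trade-off between the size of a deterministic weight vector and its margin. The lower bounds are unconditional and apply to every training algorithm. If the feature automata are acyclic and deterministic with $N$ states and the optimal normalized margin $\gamma$ is small, then $N^t$ states buy a margin of about $\gamma^2\sqrt t$ and, in the worst case, no more. Thus, at linear size, determinism squares the margin. For comparison, $O(1/(\epsilon\gamma^2))$ support vectors suffice for margin $(1-\epsilon)\gamma$ [3, 9], which gives a non-deterministic automaton with $O(N/(\epsilon\gamma^2))$ states. We show that determinism moves this factor into the exponent of $N$.

The closest earlier lower bounds concern approximate knowledge compilation. De Colnet and Mengel [4] and Leland and Choi [14] gave Boolean functions and distributions whose approximation by deterministic circuits requires exponential size. On the algorithmic side, there are pruning schemes for weighted decision diagrams [19] and approximate minimization algorithms for unrestricted weighted automata [2]. These results do not concern margins and do not give a matching trade-off between size and quality.

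The paper is organized in the following way. Section 2 fixes the notation. Section 3 proves the trade-off, with lower bounds given by $n$-gram kernels on lattices. Section 4 treats gappy $n$-gram kernels on strings and derives a consequence for the update problem of [1]. Section 5 considers unambiguous automata.

## 2. Preliminaries

### 2.1. *Weighted automata*

Our automata have real initial, transition and final weights, an alphabet $\Delta$, and no empty transitions. We identify an automaton with the function $\Delta^*\to\mathbb R$ that it computes. We write $\langle f,g\rangle=\sum_z f(z)g(z)$, $\|f\|^2=\langle f,f\rangle$ and $[q]=\{1,\dots,q\}$. The *residual* of $f$ by a string $u$ is defined by $(u^{-1}f)(v)=f(uv)$.

An automaton is *deterministic* if it has one initial state and at most one transition per state and label. It is *unambiguous* if every string labels at most one accepting path. It has *width at most $d$* if every string leads from the initial states to at most $d$ states. For example, splitting a sample into $d$ groups and keeping a deterministic automaton for each gives width at most $d$. Width thus interpolates between the deterministic and the naive representations of [1].

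### 2.2. *Rational kernels and margins*

For a rational kernel $\mathbf T\circ\mathbf T^{-1}$, the feature vector of a string or lattice $\mathbf X$ is the output projection of $\mathbf X\circ\mathbf T$. In particular, if all strings of a lattice have length $n$, its feature vector for the $n$-gram kernel is the lattice itself.

Given $m$ points with labels $y_i=\pm1$, let $\Phi_i$ be $y_i$ times the $i$th feature vector, normalized so that $\|\Phi_i\|=1$. We speak of an *$(N,\ell)$-sample*, $\ell\ge1$, if each $\Phi_i$ is computed by a deterministic automaton with at most $N$ states and vanishes on strings longer than $\ell$.

The *margin* of a weight vector with $0<\|\mathbf W\|<\infty$ is
$$\rho(\mathbf W)=\min_i\frac{\langle \mathbf W,\Phi_i\rangle}{\|\mathbf W\|}.$$
If it is positive, the best value of the hard-margin SVM objective among the multiples of $\mathbf W$ is $1/(2\rho(\mathbf W)^2)$. As in [1], there is no offset.

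The margin $\gamma$ of the sample is the largest margin of any weight vector, and we assume $\gamma>0$. Let $\bar w$ be the point of least norm in the convex hull of the $\Phi_i$. By the standard properties of projection on a convex set,
$$\|\bar w\|=\gamma,\qquad \langle\bar w,\Phi_i\rangle\ge\gamma^2,\qquad \rho(\mathbf W)\le\frac{\langle \mathbf W,\bar w\rangle}{\|\mathbf W\|}.\tag{1}$$
If the average of the $\Phi_i$ has the same inner product with every $\Phi_i$, then it equals $\bar w$ and that inner product is $\gamma^2$. This will be the case in all our examples.

## 3. Trade-off between Size and Margin

For $0<\rho<\gamma$ and an integer $d\ge1$, let $\kappa_d(\gamma,\rho)$ be the infimum of the numbers $\kappa$ with the following property. For some constant $C_0$, every $(N,\ell)$-sample of $m$ points with margin $\gamma$ admits an automaton of width at most $d$ and margin at least $\rho$ with at most
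$$C_0\,N^{\kappa}\,(\ell\,|\Delta|\ln 2m)^{C_0}$$
states. For $d=1$ we require the automaton to be deterministic. Our main result bounds this exponent.

**Theorem 1.** *Let $1/\gamma^2\ge4$ be an even integer, let $0<\rho<\gamma$, and let*
$$\tau=\frac{\rho^2(1-\gamma^2)}{\gamma^2(\gamma^2-\rho^2)}.$$
*Then, for every $d\ge1$,*
$$\frac1d\max\left\{\left\lceil\frac{\rho^2}{\gamma^4}\right\rceil,\ \frac\tau8\right\}\ \le\ \kappa_d(\gamma,\rho)\ \le\ \left\lfloor\frac\tau d\right\rfloor+1.$$
*The upper bound holds for all $\gamma\in(0,1]$. The lower bound holds already for $n$-gram kernels on lattices over a binary alphabet, with $n=O(\log N)$.*

Observe that $\tau<1$ exactly when $\rho<\gamma^2$. For $\rho=c\gamma^2$, we have $\tau=c^2(1-\gamma^2)/(1-c^2\gamma^2)$, which tends to $c^2$ as $\gamma\to0$. For $\rho=(1-\epsilon)\gamma$, we have $\tau=(1-\epsilon)^2(1-\gamma^2)/(\epsilon(2-\epsilon)\gamma^2)$. This gives the following consequences.

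**Corollary 2.** *Let $1/\gamma^2\ge4$ be an even integer.*

*(a) $\kappa_1(\gamma,\rho)=1$ for $0<\rho<\gamma^2$, and $\kappa_1(\gamma,\rho)\ge2$ for $\gamma^2<\rho<\gamma$.*

*(b) If $c>0$ and $c^2$ is not an integer, then $\kappa_1(\gamma,c\gamma^2)=\lceil c^2\rceil$ for all sufficiently small $\gamma$.*

*(c) For $0<\epsilon\le1/2$, $\kappa_1(\gamma,(1-\epsilon)\gamma)=\Theta(1/(\epsilon\gamma^2))$, with absolute constants.*

### 3.1. *Construction of a small automaton*

We first approximate the average of a few deterministic automata. The proof combines weight pushing [16] with a rounding of the states, in the spirit of the approximate branching programs of [12].

**Lemma 3.** *Let $f_1,\dots,f_t$ have norm $1$, vanish on strings longer than $\ell$, and be computed by deterministic automata with at most $N$ states. For every $\eta\in(0,1]$, there is a deterministic automaton $\mathbf G$ with at most $(6N\ell/\eta)^t$ states such that $\|\mathbf G-\frac1t\sum_k f_k\|\le\eta$.*

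**Proof.** In each automaton, keep only the states and transitions that lie on an accepting path of non-zero weight. Rescale the weights so that the function $f_p$ computed from each state $p$ has norm $1$ and the initial state computes $f_k$. Add a sink computing $0$, and direct all missing transitions to it with weight $0$. The transition from $p$ labeled $a$ has a destination $p\cdot a$ and a weight $\omega(p,a)$, and $\sum_a\omega(p,a)^2\le1$.

For a tuple of states $\mathbf p=(p_1,\dots,p_t)$ and $c\in\mathbb R^t$, let $F_{\mathbf p,c}=\sum_kc_kf_{p_k}$ and $c^a=(c_k\,\omega(p_k,a))_k$. Then
$$\|F_{\mathbf p,c}\|\le\sqrt t\,\|c\|,\qquad a^{-1}F_{\mathbf p,c}=F_{\mathbf p\cdot a,\,c^a},\qquad \sum_a\|c^a\|^2\le\|c\|^2.\tag{2}$$

Let $\Gamma$ be a maximal $(\eta/\ell)$-separated subset of the unit sphere of $\mathbb R^t$ containing $c_0=(1,\dots,1)/\sqrt t$. Comparing volumes gives $|\Gamma|\le(3\ell/\eta)^t$. The states of $\mathbf G$ are the pairs $(\mathbf p,c)$ with $c\in\Gamma$, of which there are at most $(N+1)^t|\Gamma|$. The final weight of $(\mathbf p,c)$ is the value of $F_{\mathbf p,c}$ on the empty string. If $c^a\ne0$, this state has a transition labeled $a$, of weight $\|c^a\|$, to $(\mathbf p\cdot a,c')$, where $c'\in\Gamma$ is nearest to $c^a/\|c^a\|$.

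Let $G_{\mathbf p,c}$ be the function computed from $(\mathbf p,c)$. We claim that if all $f_{p_k}$ vanish on strings longer than $h$, then
$$\|G_{\mathbf p,c}-F_{\mathbf p,c}\|\le h\sqrt t\,\eta/\ell.$$
For $h=0$, the state has no transitions and the two functions are equal. For $h>0$, they agree on the empty string, and by (2) and induction,
$$\|a^{-1}(G_{\mathbf p,c}-F_{\mathbf p,c})\|\le\|c^a\|\big((h-1)\sqrt t\,\eta/\ell+\sqrt t\,\eta/\ell\big).$$
Squaring and summing over $a$ proves the claim. To finish, start $\mathbf G$ at the tuple of initial states paired with $c_0$, with initial weight $1/\sqrt t$. □

A fixed choice of $t$ support vectors may be orthogonal to most of the sample. We instead make a different random choice after each of many prefixes, so that the errors average out on every training point. The sampling is Maurey's empirical method [17]. Letting the prefix play the role of the randomness is analogous to the purification of mixed strategies [7].

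**Lemma 4.** *Consider an $(N,\ell)$-sample of $m$ points with margin $\gamma$. For all integers $d,t\ge1$ and $\epsilon\in(0,1/4)$, there is an automaton $\mathbf W$ of width at most $d$, deterministic if $d=1$, with*
$$O\!\left(\frac{d\,|\Delta|\,\ell\ln(m/\epsilon)}{\epsilon^2\gamma^4}\Big(\frac{6N\ell}{\epsilon\gamma^2}\Big)^{t}\right)\ \text{states and}\quad \rho(\mathbf W)\ge\frac{(1-4\epsilon)\,\gamma^2}{\sqrt{\gamma^2+(1-\gamma^2)/(dt)}}.$$

**Proof.** Write $\bar w=\sum_jp_j\Phi_j$ as a convex combination, and let
$$r(u)=\sum_jp_j\|u^{-1}\Phi_j\|,\qquad \delta=\frac{\epsilon^2\gamma^4}{2\ln(4m/\epsilon)},\qquad H=\{u: r(u)^2>\delta\}.$$
The set $H$ contains the empty string and is closed under prefixes. By convexity, $r(u)^2\le\sum_jp_j\|u^{-1}\Phi_j\|^2$. Hence $r(u)^2$ sums to at most $1$ over the strings of any given length, and $|H|\le(\ell+1)/\delta$.

Let $F=H\Delta\setminus H$. Every string either belongs to $H$ or has exactly one prefix in $F$. By convexity again,
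$$\sum_{z\in H}\bar w(z)^2+\sum_{u\in F}r(u)^2\le\sum_jp_j\|\Phi_j\|^2=1.\tag{3}$$

For each $u\in F$ with $r(u)>0$, draw functions $V_{u,1},\dots,V_{u,dt}$, all independently. Each is equal to $u^{-1}\Phi_j/\|u^{-1}\Phi_j\|$ with probability $p_j\|u^{-1}\Phi_j\|/r(u)$. Define $g$ by $g=\bar w$ on $H$ and
$$u^{-1}g=\frac{r(u)}{dt}\sum_kV_{u,k}\qquad(u\in F),$$
which is $0$ when $r(u)=0$. Then $\mathrm E[g]=\bar w$, and by (3),
$$\mathrm E\|g\|^2=\gamma^2+\frac1{dt}\sum_{u\in F}\big(r(u)^2-\|u^{-1}\bar w\|^2\big)\le\gamma^2+\frac{1-\gamma^2}{dt}=:B.$$
By Markov's inequality, $\|g\|^2\le(1+\epsilon)B$ with probability at least $\epsilon/2$.

For each $i$, $\langle g,\Phi_i\rangle$ is a constant plus a sum of independent terms indexed by $u\in F$. The term of index $u$ has absolute value at most $r(u)\|u^{-1}\Phi_i\|$, and the squares of these bounds sum to at most $\delta$. By (1) and Hoeffding's inequality,
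$$\Pr\big[\langle g,\Phi_i\rangle<(1-\epsilon)\gamma^2\big]\le\exp\Big(-\frac{\epsilon^2\gamma^4}{2\delta}\Big)=\frac{\epsilon}{4m}.$$
We can therefore fix $g$ with $\|g\|^2\le(1+\epsilon)B$ and $\langle g,\Phi_i\rangle\ge(1-\epsilon)\gamma^2$ for all $i$.

The automaton $\mathbf W$ begins with the trie of $H$, with final weights given by $\bar w$. For each $u\in F$ with $r(u)>0$, split the $V_{u,k}$ into $d$ groups of $t$ and apply Lemma 3 to each group with $\eta=\epsilon\gamma^2$. On the last letter of $u$, the trie enters each of these $d$ automata, with weight $r(u)/d$ times its initial weight. The width and size are as stated.

By (3), $\|\mathbf W-g\|^2\le\eta^2\sum_{u\in F}r(u)^2\le\eta^2$. Thus $\langle\mathbf W,\Phi_i\rangle\ge(1-2\epsilon)\gamma^2$ and, since $\gamma^2\le\sqrt B$, $\|\mathbf W\|\le(1+2\epsilon)\sqrt B$. The bound on the margin follows. □

### 3.2. *Lower bound for $n$-gram kernels on lattices*

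Our sample is modeled on the index problem of one-way communication [13]. A feature lists $m$ values, then names one position and repeats its value.

Let $m\ge1/\gamma^2\ge4$ be even and let $q=2^b\ge m$. Write the elements of $[q]$ as $b$-bit strings, and let $n=(m+2)b+1$. For $j\in[m]$, let $\psi_j$ take the value $q^{-m/2}$ on the $q^m$ strings
$$0\,u_1\cdots u_m\,j\,u_j\qquad(u\in[q]^m)$$
and $0$ elsewhere. Let $\chi_{+1}$ and $\chi_{-1}$ be the indicators of the strings $1^n$ and $10^{n-1}$. Give half of the indices $j$ the label $y_j=+1$ and the others $y_j=-1$, and define the lattices
$$\mathbf X_j=\sqrt\beta\,\psi_j+\sqrt{1-\beta}\,\chi_{y_j},\qquad \beta=\frac{1-2\gamma^2}{1-2/m}\in[1/2,1].$$

For the $n$-gram kernel, $\Phi_j=y_j\mathbf X_j$. A deterministic automaton for $\psi_j$ only has to remember its position and the part of $u_j$ read so far. This is therefore an $(N,n)$-sample with $N=(n+1)(q+1)$. The average of the $\Phi_j$ is
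$$\bar w=\frac{\sqrt\beta}m\sum_jy_j\psi_j+\frac{\sqrt{1-\beta}}2(\chi_{+1}-\chi_{-1}).$$
Its inner product with each $\Phi_j$ is $\beta/m+(1-\beta)/2=\gamma^2$, so the sample has margin $\gamma$.

**Lemma 5.** *Let $\mathbf W$ have $s$ states, width at most $d$, and positive margin on this sample. For every integer $t\ge0$ and every $\eta>0$,*
$$\rho(\mathbf W)^2\le\gamma^2-\frac\beta m+\frac\beta{m^2}\left[(\sqrt t+m\eta)^2+m(s+1)^d\Big(\frac d{\eta^2q}\Big)^{t+1}\right].$$

**Proof.** For $u\in[q]^m$, define $W_u\in\mathbb R^{[m]\times[q]}$ by $W_u(j,a)=\mathbf W(0uja)$. Each state defines a vector of this space, namely the weights it gives to the suffixes $ja$. The vector $W_u$ lies in the span of the vectors of the states reached by $0u$. Let $P_u$ be the orthogonal projection on that span. There are at most $(s+1)^d$ different such projections, each of rank at most $d$.

Let $e_{j,a}$ be the standard basis and $x_u=\sum_jy_je_{j,u_j}$. Then
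$$\Big\langle\mathbf W,\sum_jy_j\psi_j\Big\rangle=q^{-m/2}\sum_u\langle W_u,P_ux_u\rangle.$$
By (1) and the Cauchy–Schwarz inequality, with $u$ uniform,
$$\rho(\mathbf W)^2\le\frac{1-\beta}2+\frac\beta{m^2}\,\mathrm E\|P_ux_u\|^2.\tag{4}$$

Call $(j,a)$ *large* for a projection $P$ if $\|Pe_{j,a}\|>\eta$. Since $\sum_{j,a}\|Pe_{j,a}\|^2$ is the rank of $P$, at most $d/\eta^2$ pairs are large. For fixed $P$, the probability that at least $t+1$ of the pairs $(j,u_j)$ are large is thus at most $(d/(\eta^2q))^{t+1}$.

By a union bound over the projections, except with probability $(s+1)^d(d/(\eta^2q))^{t+1}$, at most $t$ of these pairs are large for $P_u$. In that case $\|P_ux_u\|\le\sqrt t+m\eta$. In all cases, $\|P_ux_u\|^2\le m$. Substituting in (4) and using $(1-\beta)/2=\gamma^2-\beta/m$ gives the result. □

**Proof of Theorem 1.** For the upper bound, let $t=\lfloor\tau/d\rfloor+1$. The inequality $dt>\tau$ is equivalent to
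$$\frac{\gamma^4}{\gamma^2+(1-\gamma^2)/(dt)}>\rho^2.$$
Lemma 4, with a small enough $\epsilon$, then gives $\kappa_d\le t$.

For the lower bound, suppose that an even $m\ge1/\gamma^2$ and an integer $t\ge0$ satisfy
$$\gamma^2-\rho^2<\beta(m-t)/m^2.\tag{5}$$
Fix a small enough $\eta$ and let $q$ grow. By Lemma 5, margin $\rho$ requires $(s+1)^d=\Omega(q^{t+1})$. Since $N=O(q\log q)$ and $n=O(\log q)$, it follows that $d\kappa_d\ge t+1$.

First take $m=1/\gamma^2$. Then $\beta=1$ and (5) reads $\rho^2>t\gamma^4$. Hence $d\kappa_d\ge\lceil\rho^2/\gamma^4\rceil$.

Next let $D=\gamma^2-\rho^2$. If $D\ge\gamma^2/4$, then $\tau\le4\rho^2/\gamma^4$ and there is nothing more to prove. Otherwise, take $t=\lceil1/(8D)\rceil-1$ and $m=2t$. Since $1/(8D)$ exceeds the integer $1/(2\gamma^2)$, we have $m\ge1/\gamma^2$. Moreover,
$$\beta(m-t)/m^2\ge1/(8t)>D,$$
so (5) holds. Hence $d\kappa_d\ge1/(8D)\ge\tau/8$. □

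The proof of Lemma 5 counts only the states reached by the prefixes $0u$. All of them occur in the accessible part of the composition $\Phi_j\circ\mathbf W$, for every $j$. The lower bound therefore also applies to the cost of one gradient computation by composition.

Parts (a) and (b) of Corollary 2 use only $\beta=1$, and can be realized by one fixed kernel on strings. Let $\mathbf T$ select one word from a list of words over $\{0,1,*\}$ and output it with each $*$ replaced by an arbitrary bit. The list of the $q$ words $0\,{*}^{(j-1)b}\,a\,{*}^{(m-j)b}\,j\,a$, $a\in[q]$, has normalized feature vector $\psi_j$.

## 4. Lower Bound for Gappy $n$-gram Kernels

This section shows that the same loss occurs for a standard kernel on strings. The gappy $n$-gram kernel with decay $\lambda\in(0,1]$ and unrestricted gaps [15, 5] has the features
$$\phi_x(z)=\sum_{i_1<\dots<i_n:\ x_{i_1}\cdots x_{i_n}=z}\lambda^{\,i_n-i_1+1-n}.$$

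**Theorem 6.** *Let $\lambda\in(0,1]$, let $m\ge2$ be even and let $n=3m/2+1$. There are $m$ labeled strings of length $2m+1$, over $O(m^2)$ letters, that form an $(O(m^2),n)$-sample for the normalized gappy $n$-gram kernel, with $2/(3m)\le\gamma^2\le1/m$, and such that the following hold.*

*(a) Every deterministic automaton with $s$ states has margin at most $6\lambda^{-1}\gamma^2\sqrt{\ln 6s}$.*

*(b) For $c>0$, every deterministic automaton with margin at least $c\gamma$ has at least $\frac16\exp(c^2\lambda^2m/18)$ states.*

*(c) For every SVM parameter $C>0$ and every order of the points, the weight vector obtained after the first pass of coordinate descent requires at least $\frac16\exp(\lambda^2m/72)$ deterministic states.*

By (c), for fixed $\lambda$, no procedure that explicitly maintains a deterministic $\mathbf W$ has update time polynomial in the size of the training data, even when amortized over the first pass. The trie of this sample has at most $m2^{2m+1}$ nodes. By (b), minimization and approximation together cannot reduce it below a fixed power of its size while keeping a fixed fraction of the margin.

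**Proof.** Let $h=m/2$, so that $n=3h+1$. Take $M=a_1a_1'\cdots a_ha_h'$ and words $P,B_1,\dots,B_h$ of length $h+1$, with all letters distinct. Let $x_j^0=PMB_j$. For each $j\in[h]$, the sample contains two strings: $x_j^+$, obtained from $x_j^0$ by deleting $a_j'$ and labeled $+1$, and $x_j^-$, obtained by deleting $a_j$ and labeled $-1$.

The letters of each string are distinct, so its feature vector has a deterministic automaton whose states record the last position used and the number of letters read. A feature of $x_j^\pm$ omits exactly $h$ letters. It therefore begins in $P$ and ends in $B_j$.

*Norms.* Let $z_g=\binom{n-2+g}{g}\lambda^{2g}$. Grouping the features by their number $g$ of gaps gives
$$Z:=\|\phi_{x_j^\pm}\|^2=\sum_{g=0}^{h}(h+1-g)z_g,\qquad \|\phi_{x_j^0}\|^2=\sum_{g=0}^{h+1}(h+2-g)z_g.$$
Since $z_{h+1}/z_h=4h\lambda^2/(h+1)\le4$, we obtain
$$\|\phi_{x_j^0}\|^2\le2Z+z_{h+1}\le6Z.\tag{6}$$

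*Margin.* Fix a position of $x_j^\pm$ between $P$ and $B_j$. Among the features with given first and last positions and $g$ gaps, the fraction that use this position is $(n-2)/(n-2+g)\ge2/3$. Thus the features that use it contribute $\theta Z$ to the squared norm, where $\theta\in[2/3,1]$ does not depend on the position.

The strings $x_j^+$ and $x_j^-$ differ in one such position, and strings with different indices $j$ share no feature. The Gram matrix of the $\Phi_i$ is therefore block diagonal, with blocks
$$\begin{pmatrix}1&\theta-1\\ \theta-1&1\end{pmatrix}.\tag{7}$$
All its row sums equal $\theta$. Hence $\gamma^2=\theta/m$ and $\bar w=\Psi/(m\sqrt Z)$, where $\Psi=\sum_j(\phi_{x_j^+}-\phi_{x_j^-})$.

*Residuals.* Let $U$ be the set of subsequences of $PM$ that begin in $P$, and $V$ the set of non-empty strings over the letters of the $B_j$. Then $\Psi$ is supported on $UV$, and the factorization $uv$ is unique. For $u\in U$, let $\xi_j(u)$ be $1$ if $u$ contains $a_j$ but not $a_j'$, $-1$ if it contains $a_j'$ but not $a_j$, and $0$ otherwise. For $v\in V$,
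$$\Psi_u(v):=\Psi(uv)=\sum_j\xi_j(u)\,g_{u,j}(v),\qquad g_{u,j}(v)=\lambda^{-1}\phi_{x_j^0}(uv).$$
Indeed, a feature with neither $a_j$ nor $a_j'$ cancels in the $j$th difference, and a string with both is a feature of neither $x_j^+$ nor $x_j^-$. A feature with exactly one of them has one more gap in $x_j^0$.

For fixed $u$, the vectors $g_{u,j}$ have disjoint supports and a common norm $r_u$. By (6), $\sum_ur_u^2\le6Z/\lambda^2$.

Call two elements of $U$ equivalent if they differ only by exchanging $a_i$ and $a_i'$ for indices with $\xi_i\ne0$. The weight of a feature depends only on its first and last letters, so $g_{u,j}$ is constant on each class. For $u$ uniform in a class, the non-zero $\xi_j(u)$ are independent uniform signs.

*Correlation.* Let $\mathbf W$ be deterministic with $s$ states. The restriction of each $u^{-1}\mathbf W$ to $V$ is a multiple of one of at most $s$ unit vectors $f_\sigma$. By the Cauchy–Schwarz inequality,
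$$\langle\mathbf W,\Psi\rangle^2\le\|\mathbf W\|^2\sum_{u\in U}\max_\sigma\langle f_\sigma,\Psi_u\rangle^2.$$
By orthogonality, $\sum_j\langle f_\sigma,g_{u,j}\rangle^2\le r_u^2$. Within a class, Hoeffding's inequality and a union bound show that the maximum exceeds $xr_u^2$ with probability at most $\min\{1,2se^{-x/2}\}$. Integrating over $x$, its average is at most $(2\ln 2s+2)r_u^2\le2r_u^2\ln 6s$. Summing over the classes,
$$\frac{\langle\mathbf W,\bar w\rangle^2}{\|\mathbf W\|^2}\le\frac{12\ln 6s}{\lambda^2m^2}.\tag{8}$$
Parts (a) and (b) follow from (1), (8) and $m\gamma^2\ge2/3$.

For (c), recall that coordinate descent starts from $\boldsymbol\alpha=0$ and keeps $\mathbf W=\sum_i\alpha_i\Phi_i$. By (7), the first point visited in each block receives the coefficient $\alpha=\min\{C,1\}$. The second receives $\min\{C,1+(1-\theta)\alpha\}\in[\alpha,4\alpha/3]$. After the pass, $\langle\mathbf W,\bar w\rangle\ge\theta\alpha$ and $\|\mathbf W\|^2\le\sum_i\alpha_i^2\le m(4\alpha/3)^2$. Thus
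$$\langle\mathbf W,\bar w\rangle/\|\mathbf W\|\ge\tfrac34\sqrt\theta\,\gamma\ge\gamma/2,$$
and (8) gives the claim. □

## 5. Lower Bound for Unambiguous Automata

The sample of Section 3.2 is easy for an unambiguous automaton, which can guess $j$ and check it later. This section shows that, on a different sample, unambiguous automata also have margin $O(\gamma^2\sqrt t)$ with $N^t$ states.

**Theorem 7.** *Fix an even integer $1/\gamma^2$ and an integer $t\ge1$. For all sufficiently large $q=2^b$, there are lattices over a binary alphabet that form an $(O(q\log q),n)$-sample of margin $\gamma$ for the $n$-gram kernel, with $n=O(\log q)$, on which every unambiguous automaton with at most $q^{t+1/2}$ states has margin at most $2\gamma^2\sqrt t$.*

The proof cuts the support of the automaton into rectangles, on each of which a few bits are fixed and the others are almost uniform. This is a simple version of the decompositions of [10, 11]. The rectangles need not cover all strings, and we control their total bias with an exponential moment.

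**Proof.** Let $h=1/(2\gamma^2)$ and $K=16h(t+1)$. Asymptotic notation refers to $q\to\infty$, uniformly over the automata. Choose vectors $c_a\in\mathbb F_2^{Kb}$, $a\in[q]$, any $K$ of which are linearly independent. This can be done greedily, since at most $q^{K-1}$ vectors are excluded at each step.

The features are the strings $uv$ with $u\in[q]^h$ and $v\in(\mathbb F_2^{Kb})^h$, of length $n=h(K+1)b$. Let
$$\zeta_j(u,v)=(-1)^{\langle c_{u_j},v_j\rangle},\qquad S=\sum_{j=1}^h\zeta_j.$$
Under the uniform distribution $\mu$ on features, the $\zeta_j$ are independent uniform signs. For each $j$ and $y=\pm1$, the sample contains the lattice of all strings with $\zeta_j=y$, labeled $y$. A deterministic automaton for it remembers its position, $u_j$ and one parity bit, so $N\le2q(n+1)$.

Margins do not change if the inner product is rescaled, and restricting $\mathbf W$ to strings of length $n$ cannot decrease a positive margin. We may thus use $\langle f,g\rangle=\mathrm E_\mu[fg]$. The normalized signed feature vectors are then $(\zeta_j\pm1)/\sqrt2$. Their average is $S/(\sqrt2h)$, and its inner product with each of them is $1/(2h)=\gamma^2$. By (1),
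$$\rho(\mathbf W)\le\sqrt2\,\gamma^2\,\mathrm E[\mathbf WS]/\|\mathbf W\|.\tag{9}$$

*Reduction to rectangles.* Cutting the paths after $u$ gives $\mathbf W(uv)=\sum_\sigma f_\sigma(u)g_\sigma(v)$, with one term per state. By unambiguity, the terms have disjoint supports.

In each $f_\sigma$ and $g_\sigma$, set to zero the entries whose absolute value is below $2^{-n}$ times the largest one. Round the absolute values of the other entries down to powers of $1+1/b$. Each vector changes by a relative error of at most $2^{-n/2}+1/b$ and now takes $O(b^2)$ values. Since the supports are disjoint, the resulting function $\widetilde W$ satisfies $\|\mathbf W-\widetilde W\|=o(1)\|\mathbf W\|$. It is constant on each of $q^{t+1/2}b^{O(1)}$ disjoint rectangles $A\times B$, and zero elsewhere.

*Refinement.* Let $\nu=q^{-1/(4h)}$. Call $A\subseteq[q]^h$ *spread* if every coordinate is either constant on $A$ or takes each value on at most a fraction $\nu$ of $A$.

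If $A$ is not spread, remove a subset $\{u_j=a\}$ that witnesses this, and repeat with the remainder. The remainder is never empty and shrinks by a factor of at most $1-\nu$ each time, so it is spread after at most $h\nu^{-1}\ln q$ removals. Each removed subset has more constant coordinates than $A$. By induction, $A$ has a partition into at most $(1+h\nu^{-1}\ln q)^h=q^{1/4}b^{O(1)}$ spread sets.

Apply this to every rectangle. If $J$ is the set of constant coordinates of a spread set, the signs $(\zeta_j)_{j\in J}$ depend only on $v$, and we split $B$ according to their values. This leaves $q^{t+3/4}b^{O(1)}$ rectangles. Call a rectangle $R$ *large* if $\mu(R)>q^{-(t+1)}$. The other rectangles have total measure $o(1)$. A large rectangle has $|J|\le t$, since $\mu(R)\le q^{-|J|}$.

*The remaining signs are almost uniform.* Let $R=A\times B$ be large, let $I\subseteq[h]\setminus J$ be non-empty, and let
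$$F(v)=\mathrm E_{u\in A}\prod_{i\in I}\zeta_i(u,v).$$
Pick $j\in I$ and fix all blocks of $v$ except $v_j$. Then $F=\sum_ax_a(-1)^{\langle c_a,v_j\rangle}$ with $|x_a|\le\Pr_{u\in A}[u_j=a]$, so $\sum_ax_a^2\le\nu$. The signs in this sum are $K$-wise independent and $K$ is even, so Khintchine's inequality gives $\mathrm E_v[F^K]\le(K\nu)^{K/2}$. Since $B$ has density above $q^{-(t+1)}$,
$$|\mathrm E_{v\in B}F|\le q^{(t+1)/K}\sqrt{K\nu}=\sqrt K\,q^{-1/(16h)}=o(1).$$
This holds for every such $I$. On $R$, the signs $(\zeta_j)_{j\notin J}$ are therefore within $o(1)$ of uniform in total variation.

*Total bias.* Let $S_R=\sum_{j\in J}\zeta_j$, which is constant on $R$, and let $\delta=\sqrt{2/t}$. For large $R$, the previous step gives $\mathrm E[S\mid R]=S_R+o(1)$ and
$$\mathrm E[\cosh(\delta S)\mid R]\ge\cosh(\delta S_R)(\cosh\delta)^{h-t}-o(1).$$
The rectangles are disjoint and $\mathrm E[\cosh(\delta S)]=(\cosh\delta)^h$. Using $\cosh\delta\le e^{\delta^2/2}$, we obtain
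$$\sum_{R\text{ large}}\mu(R)\cosh(\delta S_R)\le(\cosh\delta)^t+o(1)\le e+o(1).$$
Now $\cosh x\ge1+x^2/2+x^4/24\ge0.9x^2$. Since $|S|\le h$, the rectangles that are not large contribute $o(1)$, and
$$\sum_R\mu(R)\,\mathrm E[S\mid R]^2\le\frac{e\,t}{1.8}+o(1).$$
As $\widetilde W$ is constant on the rectangles, the Cauchy–Schwarz inequality bounds $\mathrm E[\widetilde WS]^2/\|\widetilde W\|^2$ by this sum. With (9), this gives $\rho(\mathbf W)\le\gamma^2\big(\sqrt{et/0.9}+o(1)\big)$, which is less than $2\gamma^2\sqrt t$ for large $q$. □

Table 1 collects the exponents given by Theorems 1 and 7.

**Table 1.** Worst-case exponent of $N$ for each representation of $\mathbf W$. Here $c^2$ is not an integer, $0<\epsilon\le1/2$, and $1/\gamma^2$ is a sufficiently large even integer.

| Representation | Margin $c\gamma^2$ | Margin $(1-\epsilon)\gamma$ |
|---|---|---|
| deterministic | $\lceil c^2\rceil$ | $\Theta(1/(\epsilon\gamma^2))$ |
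| width at most $d$ | between $\lceil c^2\rceil/d$ and $\lceil c^2/d\rceil$ | $\Omega(1/(d\epsilon\gamma^2))$ and $O(1+1/(d\epsilon\gamma^2))$ |
| unambiguous | between $\lfloor c^2/4\rfloor$ and $\lceil c^2\rceil$ | $\Omega(1/\gamma^2)$ and $O(1/(\epsilon\gamma^2))$ |

## 6. Conclusion

For acyclic deterministic feature automata, we determined the worst-case trade-off between the size of a deterministic weight vector and its margin. The exponent is exact in the range of Corollary 2(b), and tight up to a constant factor near the optimal margin. The main obstacle to the minimal automaton representation of [1] is thus the size of every good solution, which no update algorithm can reduce.

Our examples use kernels whose order grows with the instance. They are compatible with the savings observed in [1] for small orders, and they do not exclude fast insertion of single strings, as in the unweighted case [6]. The exact constant in Corollary 2(c) and the exact exponent for unambiguous automata remain open.
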